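\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\dd}{\mathbf d}
\newcommand{\cM}{\mathcal M}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Horn}{Horn}

\begin{document}

\title{Updating one coefficient of a gyroscopic model\\ with no spillover on the eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

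{\small\noindent{\bf Abstract.}
We consider real gyroscopic models $\lambda^2M+\lambda G+K$ with positive definite $M$. We determine all spectra that can be reached by a structure preserving update of $G$ alone, for nonsingular $K$ of any inertia, and all spectra that can be reached by such an update of $K$ alone. This decides when some eigenvalues can be replaced while the others stay fixed. Eigenvectors and sparsity are not required to be preserved. Multiple and unstable eigenvalues are allowed. For each sign pattern of the eigenvalues, the answer is a convex polyhedral cone given by a finite recursion. Its coordinates are logarithms of moduli in the first problem and imaginary parts in the second. For positive definite stiffness, both cones are sections of Horn's cone for sums of Hermitian matrices.}

\medskip\noindent{\bf Keywords.} Model updating, gyroscopic systems, inverse eigenvalue problem, sign characteristic, Horn inequalities

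\medskip\noindent{\bf AMS subject classifications.} 15A22, 15A29, 15A42, 65F18, 70J10

\section{Introduction}

Small vibrations of a rotor, or of charged particles in a magnetic field, obey
\[
M\ddot x(t)+G\dot x(t)+Kx(t)=0,\qquad M=M^T>0,\quad G=-G^T,\quad K=K^T,
\]
with real $n\times n$ matrices. The spectrum of the model is the multiset of the $2n$ zeros of $\det(\lambda^2M+\lambda G+K)$. If it is $\{\pm i\omega_j\}$ with $\omega_1\ge\dots\ge\omega_n>0$, the $\omega_j$ are called the frequencies. An update with no spillover replaces a part $\Lambda_c$ of the spectrum by aimed values $\Lambda_a$ and keeps the remaining part $\Lambda_f$.

Adhikari, Datta, Ganai and Karow \cite{ADGK} constructed such updates for structured linear pencils, including the even and skew-Hamiltonian/Hamiltonian pencils that arise from gyroscopic systems. They stress that the known quadratic updates do not keep a coefficient at a prescribed value: applied to an undamped model, these updates create damping. The same difficulty is central for gyroscopic models. When gyroscopic forces are used for stabilization, $M$ and $K$ are given. When a rotor model is corrected, $M$ and $G$ are usually trusted and $K$ is not.

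An update of a single coefficient annihilates every retained eigenvector with nonzero eigenvalue, so it vanishes as soon as these vectors span $\C^n$. We therefore ask for no spillover on the eigenvalues only.

\medskip
({\bf P1}) {\bf (gyroscopic update)} Let $K$ be nonsingular. For which $\Lambda_a$ is there a real skew-symmetric $\Delta G$ such that $\lambda^2M+\lambda(G+\Delta G)+K$ has the spectrum $\Lambda_a\cup\Lambda_f$?

\medskip
({\bf P2}) {\bf (stiffness update)} For which $\Lambda_a$ is there a real symmetric $\Delta K$ such that $\lambda^2M+\lambda G+(K+\Delta K)$ has the spectrum $\Lambda_a\cup\Lambda_f$?

\medskip
The part $\Lambda_f$ may be empty. Thus ({\bf P1}) asks for every possible effect of gyroscopic forces on the spectrum of a conservative system. We know of no earlier solution of either problem for general $n$. The closest work is the following.
\begin{itemize}
\item For $G=0$, stiffness updates are given in \cite{CDGL,ADGK}. The quadratic updates in \cite{CLX,MaoDai} let all three coefficients vary. So do constructions based on spectral decompositions of structured polynomials; see \cite{ZhaoYuan} for a recent general decomposition.
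\item The classical restriction in ({\bf P1}) is due to Thomson and Tait \cite{TT}: gyroscopic forces cannot stabilize a system whose stiffness matrix has an odd number of negative eigenvalues.
\item Horn's problem on the eigenvalues of a sum of Hermitian matrices \cite{Horn} was solved in \cite{Kly,KT}; see \cite{Fulton}. Speyer \cite{Speyer} related its multiplicative form to determinants of three-term pencils. Sections and variants of Horn's cone occur for off-diagonal blocks \cite{FFLP}, angular momenta \cite{CJ} and symplectic eigenvalues of sums \cite{Paradan}.
\end{itemize}

Our results are as follows.
\begin{enumerate}
\item Theorem \ref{thm:main} solves ({\bf P1}) and ({\bf P2}) for arbitrary aimed spectra. For each sign pattern, solvability is equivalent to finitely many linear conditions, which Definition \ref{def:cone} generates recursively.
\item Let $K>0$, and let $\omega_j^0$ be the frequencies for $G=0$. Then gyroscopic forces can produce the frequencies $\omega_j$ if and only if there are two Hermitian matrices, each with eigenvalues $\log\omega_j$, whose mean has the eigenvalues $\log\omega_j^0$ (Theorem \ref{thm:definite}(a)).
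\item For given $M$ and $G$, a positive definite stiffness matrix can produce the frequencies $\omega_j$ if and only if there are two Hermitian matrices, each with eigenvalues $\omega_j$, whose difference has the eigenvalues of $iM^{-1}G$ (Theorem \ref{thm:definite}(b)).
\end{enumerate}

Several ideas in the proofs are borrowed. Horn \cite{Horn} already traced boundary points to direct sums. Morse functions with even indices come from the convexity theorems of Atiyah and Kirwan \cite{Atiyah,Kirwan}. The comparison of real and complex Hessians follows the theory of real loci \cite{Duis,OS}, and our result for ({\bf P2}) is analogous to the comparison of orthogonal and unitary eigenvalue problems in \cite{BK}. Lemma \ref{lem:dress} uses a simple dressing factor from the theory of integrable systems \cite{TU}.

Section \ref{sec:data} defines the cones, and Section \ref{sec:var} computes first and second variations. Section \ref{sec:herm} treats complex Hermitian updates as an intermediate step. Section \ref{sec:real} proves the main theorem, and Section \ref{sec:def} specializes it to positive definite stiffness.

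\medskip
{\bf Notation.} $X^T$ and $X^*$ are the transpose and the conjugate transpose, and $[X,Y]=XY-YX$. The signature of a Hermitian form is its number of positive squares minus its number of negative squares.

\section{Eigenvalues, signs and splittings}\label{sec:data}

After a real congruence we may assume $M=I$. Substituting $\lambda=iz$ and changing the sign gives
\[
Q(z)=z^2I-zA+B,\qquad A=iG,\quad B=-K.
\]
We call any such $Q$ with Hermitian $A,B$ a \emph{model}. It is \emph{gyroscopic} if $A^T=-A$ and $B^T=B$, that is, $Q(z)^T=Q(-z)$. The two problems are treated together by means of the following table.
\begin{center}
\begin{tabular}{l|c|c|c|c|c}
case & free coefficient & frozen coefficient & $\ell(s)$ & angle of $s$ & $m(s)$\\ \hline
G, for ({\bf P1}) & $A$ & $B$ & $\log|s|$ & $\arg s$ & $s$\\
K, for ({\bf P2}) & $B$ & $A$ & $\re s$ & $\im s$ & $1$
\end{tabular}
\end{center}
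The real and imaginary parts of $ds/m(s)$ are the differentials of $\ell(s)$ and of the angle. In case G, $B$ is always nonsingular.

Let $\Sigma$ be the spectrum of $Q$ and $\Gamma$ the spectrum of its frozen coefficient. The eigenvalues of $Q$ have sum $\tr A$ and product $\det B$. Hence
\[
\theta:=\sum_{s\in\Sigma}\ell(s)-\sum_{\gamma\in\Gamma}\ell(\gamma)
\]
vanishes. We call $Q$ \emph{simple} if neither $\Sigma$ nor $\Gamma$ has a repeated element. A real eigenvalue $s$ with eigenvector $x$ then has the sign $\epsilon(s)=\sign x^*Q'(s)x=\pm1$; see \cite{GLR}. As the real variable $t$ passes $s$, one eigenvalue of $Q(t)$ crosses zero in the direction $\epsilon(s)$. So for real $t\notin\Sigma$ the number of negative eigenvalues of $Q(t)$ is
\[
h(t)=\sum_{s>t}\epsilon(s).
\]
Sums that contain $\epsilon$ always run over real eigenvalues.

\begin{definition}
A \emph{datum} of order $n\ge1$ is a triple $\dd=(\Sigma,\epsilon,\Gamma)$. Here $\Sigma=\overline\Sigma$ consists of $2n$ distinct complex numbers, $\Gamma$ consists of $n$ distinct real numbers, and $\epsilon:\Sigma\cap\R\to\{\pm1\}$ satisfies $h\ge0$ and $\sum\epsilon(s)=0$. In case G we also require that $0\notin\Sigma\cup\Gamma$ and that $\Gamma$ has exactly $h(0)$ negative elements. The datum is \emph{symmetric} if $\Sigma=-\Sigma$, $\epsilon(-s)=-\epsilon(s)$ and, in case K, $\Gamma=-\Gamma$.
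\end{definition}

Every simple model has a datum, which is symmetric if the model is gyroscopic. Label the elements of $\Sigma\cap\R$ and of $\Gamma$ in decreasing order, and the nonreal conjugate pairs in any order. The angle of a pair is that of its member in the upper half-plane.

The \emph{pattern} $\sigma$ of $\dd$ consists of $n$, the sequence of signs and, in case G, the number of positive elements of $\Sigma\cap\R$. The \emph{vector} of $\dd$ lists the values of $\ell$ on $\Sigma\cap\R$, on the pairs and on $\Gamma$. The vectors of pattern $\sigma$ with $\theta=0$ form an open convex polyhedral cone $\Omega_\sigma$ in the hyperplane $\theta=0$.

A \emph{splitting} is a partition of $\dd$ into an ordered pair of data $\dd_1,\dd_2$. We write $n_j,\sigma_j,h_j,\theta_j$ for the objects that belong to $\dd_j$. The index $\ind(\dd_1,\dd_2)$ is defined as
\begin{align*}
\text{G:}\quad&\#\{(\gamma,\gamma')\in\Gamma_1\times\Gamma_2:\gamma'/\gamma>1\}+n_2h_1(0)-\sum_{s\in\Sigma_1}\sign(s)\epsilon(s)h_2(s),\\
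\text{K:}\quad&\#\{(\gamma,\gamma')\in\Gamma_1\times\Gamma_2:\gamma'>\gamma\}-\sum_{s\in\Sigma_1}\epsilon(s)h_2(s).
\end{align*}
Splittings and their indices depend only on the pattern and the labels. So we may speak of splittings of $\sigma$, and each $\theta_j$ is a linear form on the vectors of pattern $\sigma$.

\begin{definition}\label{def:cone}
By recursion on $n$, let $\cT_\sigma$ be the set of splittings of $\sigma$ that have index zero and for which some vector in $\Omega_\sigma$ has its two parts in $\cC_{\sigma_1}$ and $\cC_{\sigma_2}$. Put
\[
\cC_\sigma=\{p\in\overline{\Omega_\sigma}:\ \theta_1(p)\le0\text{ for all splittings in }\cT_\sigma\}.
\]
\end{definition}

For $n=1$ there are no splittings. For $n>1$, membership in $\cT_\sigma$ is a linear feasibility problem with integer coefficients.

To allow repeated eigenvalues, let $\Sigma,\Gamma$ be multisets, not containing $0$ in case G. An \emph{arrangement} of $(\Sigma,\Gamma)$ is a pattern $\sigma$ and a labelling by which $(\Sigma,\Gamma)$ is a limit of data of pattern $\sigma$. Thus ties are allowed, and two equal real numbers may serve as a conjugate pair. The arrangement is \emph{symmetric} if these data can be chosen symmetric. There are finitely many arrangements, and each has a vector. If all numbers are distinct, an arrangement amounts to a choice of signs.

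\begin{lemma}\label{lem:bound}
A family of models with bounded spectra is bounded if one of the coefficients $A,B$ is bounded.
\end{lemma}
\begin{proof}
If all $|s|<\rho$, then $Q(\pm\rho)>0$, and hence $B>-\rho^2I$. Now use $\tr A^2-2\tr B=\sum s^2$.
\end{proof}

\section{Variations of structured models}\label{sec:var}

\subsection{First and second variations}

If $Q$ has simple eigenvalues, then $Q(z)^{-1}=\sum_sR_s/(z-s)$, where $R_s$ has rank one and $R_s^*=R_{\bar s}$. Expansion at infinity and evaluation at zero give
\begin{equation}\label{eq:mom}
\sum R_s=0,\qquad\sum sR_s=I,\qquad\sum s^2R_s=A,\qquad\sum s^{-1}R_s=-B^{-1},
\end{equation}
the last for nonsingular $B$. We can write $R_s=\epsilon(s)x_sx_s^*$ for real $s$ and $R_s=x_sx_{\bar s}^*$ otherwise. If $Q$ is gyroscopic, then $R_{-s}=-R_s^T$.

\begin{lemma}\label{lem:first}
Let $Q$ have simple eigenvalues, let $c:\Sigma\to\C$ satisfy $c(\bar s)=\overline{c(s)}$, and put $\alpha_c=\sum c(s)\,ds/m(s)$.
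\begin{itemize}
\item[(i)] If $\alpha_c$ vanishes on all variations of $Q$, then $c=0$.
\item[(ii)] If $\alpha_c$ vanishes on all variations of the free coefficient, then $\Xi R_s=c(s)R_s$ for a Hermitian $\Xi$ that commutes with $A$ and $B$. In particular $c$ is real.
\end{itemize}
If $Q$ is gyroscopic and $c/m$ is odd, it suffices to test gyroscopic variations.
\end{lemma}
\begin{proof}
The matrices $N_j=\sum c(s)m(s)^{-1}s^jR_s$ are Hermitian. From $ds=\tr(R_s(s\,dA-dB))$ and $Q(s)R_s=0$ we get
\[
\alpha_c=\tr(N_1\,dA-N_0\,dB),\qquad N_{j+2}=AN_{j+1}-BN_j,\qquad[A,N_{j+1}]=[B,N_j].
\]
So $N_0,N_1$ determine all $N_j$, and these determine $c$ by a Vandermonde argument. This proves (i).

In case K the hypothesis of (ii) means $N_0=0$. Then $\Xi=N_1$ commutes with $A$, and $[B,\Xi]=[A,A\Xi]=0$. In case G it means $N_1=0$. Then $N_0$ commutes with $B$, and $\Xi=N_2=-BN_0$ commutes with $A$ and $B$. In both cases $\Xi$ preserves $\ker Q(s)$, so $\Xi R_s=c'(s)R_s$ with $c'(s)$ real. By (\ref{eq:mom}), $c'$ gives the same $N_0,N_1$ as $c$. Hence $c=c'$.

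Under the last hypothesis $N_j^T=(-1)^jN_j$. Thus $dA=N_1$ and $dB=N_0$ are themselves gyroscopic variations.
\end{proof}

Write a simple model in an orthonormal eigenbasis of its frozen coefficient. The connected components of the graph of nonzero entries of the free coefficient decompose $Q$ into a direct sum. We call the summands its \emph{blocks}. Any Hermitian $\Xi$ commuting with $A$ and $B$ is scalar on each block.

For a direct summand $Q_j$, the function $\theta_j$ extends smoothly to nearby models by following the eigenvalues. It vanishes on block diagonal models, and off-diagonal variations do not move simple eigenvalues to first order. Hence $d\theta_j=0$ at $Q$.

\begin{lemma}\label{lem:second}
Let $Q=Q_1\oplus\dots\oplus Q_l$ be simple. Add off-diagonal blocks $Y_{jk}=Y_{kj}^*$ to its free coefficient. The second order term of $\sum\xi_j\theta_j$ is $\sum_{j<k}(\xi_j-\xi_k)H_{jk}(Y_{jk})$, where
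\[
H_{jk}(Y)=\sum_{s\in\Sigma_j}m(s)\tr\big(R_sYQ_k(s)^{-1}Y^*\big)
\]
and $R_s$ are the residues of $Q_j^{-1}$. The Hermitian form $H_{jk}$ is nondegenerate and has exactly $\ind(\dd_j,\dd_k)$ positive squares.
\end{lemma}
\begin{proof}
To second order, $\log\det Q(z)$ changes by
\[
D(z)=-m(z)^2\sum_{j<k}\tr\big(Q_j(z)^{-1}Y_{jk}Q_k(z)^{-1}Y_{jk}^*\big).
\]
By the argument principle and integration by parts, $\theta_j$ changes by $-\frac1{2\pi i}\oint D(z)\,dz/m(z)$, taken over small circles around $\Sigma_j$. This equals $\sum_{k\ne j}H_{jk}(Y_{jk})$. Applying $\theta=0$ to two summands gives $H_{kj}(Y^*)=-H_{jk}(Y)$. The first claim follows.

Take $(j,k)=(1,2)$. On families $(Y_s)_{s\in\Sigma_1}$ of $n_1\times n_2$ matrices, consider the Hermitian form
\[
\sum_s m(s)\tr\big(R_sY_sQ_2(s)^{-1}Y_{\bar s}^*\big).
\]
Its radical is given by $R_sY_s=0$ for all $s$, and the quotient has dimension $2n_1n_2$. Nonreal pairs contribute nothing to the signature, which is therefore
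\[
S=\sum_{s\in\Sigma_1}\sign(m(s))\,\epsilon(s)\,(n_2-2h_2(s)).
\]
By (\ref{eq:mom}), the constant families $Y_s=Y$ inject into the quotient and are orthogonal to the families $Y_s=ZQ_2(s)/m(s)$. On the constant families the form is $H_{12}$. On the others, again by (\ref{eq:mom}), it is
\[
\sum(1-\gamma'/\gamma)|Z_{\gamma\gamma'}|^2\ \text{ in case G},\qquad
\sum(\gamma-\gamma')|Z_{\gamma\gamma'}|^2\ \text{ in case K},
\]
in eigenbases of the frozen coefficients. This form is nondegenerate; call its signature $S'$. By dimension, the constant families are the whole orthogonal complement. So $H_{12}$ is nondegenerate and has $(n_1n_2+S-S')/2$ positive squares. This number is $\ind(\dd_1,\dd_2)$, because $\sum\epsilon(s)=0$ and, in case G, $\sum\sign(s)\epsilon(s)=2h_1(0)$.
\end{proof}

\begin{lemma}\label{lem:sym}
In case K, let $Q_1\oplus Q_2$ be simple with $Q_2(z)=Q_1(-z)^T$. Put $\mu=\#\{\gamma\in\Gamma_1:\gamma<0\}$ and $\nu=\#\{s\in\Sigma_1:\re s<0\}$. If $H_{12}$ has $\iota$ positive squares on the complex symmetric matrices, then
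\[
\ind(\dd_1,\dd_2)=2\iota+\mu-\nu.
\]
\end{lemma}
\begin{proof}
Put $r=n_1$. Below, $s,t\in\Sigma_1$ and $\gamma,\gamma'\in\Gamma_1$. By simplicity, $s+t\ne0$ and $\gamma+\gamma'\ne0$. On families $(Y_{st})$ of $r\times r$ matrices with $Y_{ts}=Y_{st}^T$, consider the Hermitian form
\[
F=\sum_{s,t}\frac{\tr(R_sY_{st}R_t^TY_{\bar s\bar t}^*)}{s+t}.
\]
Since $Q_2(z)^{-1}=-\sum R_t^T/(z+t)$, we have $F=-H_{12}$ on constant families. The form $F$ depends only on the $r(2r+1)$ numbers $u_{st}=x_{\bar s}^*Y_{st}\overline{x_{\bar t}}=u_{ts}$. Its terms are $u_{st}\overline{u_{\bar s\bar t}}/(s+t)$, with a factor $\epsilon$ for each real index. So it is nondegenerate in these numbers, with signature
\[
S=\sum_{s\le t}\epsilon(s)\epsilon(t)\sign(s+t)+\sum_{\im s>0}\sign\re s .
\]
By (\ref{eq:mom}), the constant families inject modulo the radical and are orthogonal to the families
\[
Y_{st}=(s+t)(Z_0+sZ_1+tZ_1^T),\qquad Z_0=Z_0^T.
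\]
On the latter, $F$ is $2\re\tr((Z_1+Z_1^T)Z_0^*)$ plus a form in $Z_1$. For skew-symmetric $Z_1$ this last form is $-\sum(\gamma+\gamma')|(Z_1)_{\gamma\gamma'}|^2$. Thus $Z_0$ is isotropic and is paired nondegenerately with the symmetric part of $Z_1$. It follows that $F$ is nondegenerate on these families, with signature $-\sum_{\gamma<\gamma'}\sign(\gamma+\gamma')$.

The dimensions of the two kinds of families add up to $r(2r+1)$. So on symmetric matrices $-H_{12}$ is nondegenerate, with signature $S+\sum_{\gamma<\gamma'}\sign(\gamma+\gamma')$. Replacing every value of $\sign$ in this expression by $1$ gives $r(r+1)/2$, which is the dimension. Therefore
\[
\iota=\sum_{s\le t,\ s+t<0}\epsilon(s)\epsilon(t)+\#\{s:\im s>0>\re s\}+\#\{\gamma<\gamma':\gamma+\gamma'<0\}.
\]
The sign of $-t$ for $Q_2$ is $-\epsilon(t)$, so the definition of the index gives
\[
\ind(\dd_1,\dd_2)=\#\{(\gamma,\gamma'):\gamma+\gamma'<0\}+\sum_{s+t<0}\epsilon(s)\epsilon(t),
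\]
now with ordered pairs. Comparing the two formulas proves the lemma.
\end{proof}

\subsection{The boundary of the attainable set}

Fix a datum $\dd$ of pattern $\sigma$. Let $\Omega\subseteq\Omega_\sigma$ consist of the vectors in which pairs of equal angle in $\dd$ keep the strict order of their $\ell$-values. Together with the angles of $\dd$, each $p\in\Omega$ determines a datum. Let $\cM$ be the set of models with these data, and let $\Phi:\cM\to\Omega$ assign the vector. We call this the \emph{Hermitian setting}.

In the \emph{gyroscopic setting}, $\dd$ is symmetric, and we keep only symmetric data and gyroscopic models. This intersects $\Omega$ with a linear subspace. In both settings $\Omega$ is an open convex polyhedral cone in its span $E$. Let $\widetilde\cM$ be defined like $\cM$, except that the frozen coefficient may have multiple eigenvalues.

\begin{lemma}\label{lem:manifold}
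The following hold in both settings.
\begin{itemize}
\item[(i)] $\widetilde\cM$ is a nonempty manifold, and the map to the frozen coefficient is a submersion. In particular $\cM$ is open and dense in $\widetilde\cM$.
\item[(ii)] $\Phi$ is proper.
\item[(iii)] If $Q\in\cM$ has the blocks $Q_1,\dots,Q_l$, then the image of $d\Phi$ at $Q$ is $\{p\in E:\theta_1(p)=\dots=\theta_l(p)=0\}$.
\item[(iv)] Models with one block are dense in $\cM$. In particular $\Phi(\cM)$ has interior points.
\end{itemize}
\end{lemma}
\begin{proof}
(i) Locally $\widetilde\cM$ is defined by fixing the angles of the nonreal pairs. In the gyroscopic setting we fix one angle for each orbit of $s\mapsto-s$, omitting in case G the imaginary pairs, whose angles cannot move. A nontrivial combination of the differentials of these angles is a form $\alpha_c$ with purely imaginary $c\ne0$, and with $c/m$ odd in the gyroscopic setting. By Lemma \ref{lem:first}(ii), it does not vanish on all variations of the free coefficient. This gives the manifold and the submersion.

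Read the signs in decreasing order as opening ($+$) and closing ($-$) brackets. Match the real eigenvalues accordingly, and match each nonreal one with its conjugate. The direct sum of the quadratics $(z-s)(z-t)$ over the matched pairs lies in the Hermitian $\widetilde\cM$. We call it the \emph{standard model}. For symmetric data the matching is symmetric. The summands are then of the form $z^2+b$, or come in couples $z^2\mp az+b$. Such a couple is unitarily similar to the gyroscopic model with $B=bI_2$ and $A=\left[\begin{smallmatrix}0&ia\\-ia&0\end{smallmatrix}\right]$.

(ii) This follows from Lemma \ref{lem:bound}, since the signs of simple eigenvalues are locally constant.

(iii) Each $\theta_j$ annihilates the image. Conversely, suppose that the form $\sum u(s)\ell(s)-\sum v(\gamma)\ell(\gamma)$ annihilates it. By Lagrange multipliers, $\alpha_c=\sum v(\gamma)\,d\ell(\gamma)$ for some $c$ with $\re c=u$. In the gyroscopic setting we may first symmetrize, so that $c/m$ is odd. By Lemma \ref{lem:first}(ii), $c$ is a real constant $u_j$ on $\Sigma_j$. Subtracting $\sum u_j\theta_j$ leaves a form in the $\ell(\gamma)$ alone. It is zero by the submersion in (i).

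(iv) If $Q$ has several blocks, there is a nonzero variation of the free coefficient with zero diagonal blocks. This is clear except in the gyroscopic case K. There, conjugation permutes the subspaces of the blocks, and we take $Y+\overline Y$ for a suitable off-diagonal Hermitian $Y$. Such a variation is tangent to $\cM$. Along a curve in $\cM$ with this tangent, the number of blocks drops.
\end{proof}

\begin{lemma}\label{lem:exit}
In either setting let $p\in\Omega\setminus\Phi(\cM)$. Then there are $p_1\in\Phi(\cM)$ and a linear form $\xi$ on $E$, with $\xi(p)>0$, such that the following holds. Every $Q\in\Phi^{-1}(p_1)$ is a local maximum of $\xi\circ\Phi$ and has a block $Q_1$ for which $\theta_1|_E$ is a positive multiple of $\xi$.
\end{lemma}
\begin{proof}
Call $\{\theta_1=0\}\cap E$ a wall if $\theta_1$ belongs to a splitting and is nonzero on $E$. By Lemma \ref{lem:manifold}, $\Phi(\cM)$ is closed in $\Omega$ and open away from the walls. Choose an interior point $p_0$ of $\Phi(\cM)$ on no wall, such that the segment $[p_0,p)$ meets no intersection of two distinct walls.

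Let $p_1$ be the last point of $[p_0,p]$ in $\Phi(\cM)$. Then $p_1\ne p$, and all preimages of $p_1$ are critical. So $p_1$ lies on exactly one wall $\{\xi=0\}$, and we choose $\xi(p)>0$. In a small ball about $p_1$, the half $\xi>0$ meets no wall and is not contained in $\Phi(\cM)$. It is therefore disjoint from $\Phi(\cM)$, which gives the local maximum. Finally, the forms $\theta_j|_E$ of the blocks of $Q$ are multiples of $\xi$, are not all zero, and have sum zero.
\end{proof}

\section{Hermitian updates}\label{sec:herm}

In this section we work in the Hermitian setting.

\begin{lemma}\label{lem:conn}
$\cM$ is connected.
\end{lemma}
\begin{proof}
In a component of $\widetilde\cM$, minimize $\tr A^2$ among the models with one fixed spectrum. The minimum exists by Lemma \ref{lem:bound}. Apply Lemma \ref{lem:first} with $m=1$. By (i), there are Lagrange multipliers with $\tr(A\,dA)=\alpha_c$. Thus $N_0=0$, and $\Xi=N_1=A$ commutes with $B$. The minimizer is therefore unitarily similar to a direct sum of real scalar quadratics.

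Suppose that two of these, $q_j=(z-s_j)(z-t_j)$, have roots $s_1>s_2>t_1>t_2$. Put $q=q_1q_2$. For small real $y$, factor $q+y^2=\tilde q_1\tilde q_2$ with $\tilde q_j$ monic and near $q_j$. Replacing $q_1\oplus q_2$ by $\left[\begin{smallmatrix}\tilde q_1&y\\y&\tilde q_2\end{smallmatrix}\right]$ preserves the spectrum. Since $q'(s_1)>0$ and $q'(t_1)>0$, the entry $s_1+t_1$ of $A$ decreases, and the smaller entry $s_2+t_2$ increases by the same amount. This lowers $\tr A^2$, a contradiction.

Hence the roots are matched as brackets, and the minimizer is unitarily similar to a standard model. The standard models depend continuously on the $\ell$-values, which range over a convex set, and the unitary group is connected. So $\widetilde\cM$ is connected. Hermitian matrices with a multiple eigenvalue form a finite union of submanifolds of codimension at least three. By Lemma \ref{lem:manifold}(i), removing their preimage leaves $\cM$ connected.
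\end{proof}

\begin{lemma}\label{lem:global}
If some $Q_0\in\cM$ has exactly two blocks and $\ind(\dd_1,\dd_2)=0$, then $\theta_1\le0$ on $\Phi(\cM)$.
\end{lemma}
\begin{proof}
Write $\vartheta=\theta_1$ and $p_0=\Phi(Q_0)$, and suppose that $\vartheta(p')>0$ for some $p'\in\Phi(\cM)$. Let $\Omega$ be given by linear inequalities $u_i>0$. Let $\beta$ be $\|p\|^2-\sum\log u_i(p)$ plus the linear term that makes $d\beta(p_0)=0$. Consider
\[
\psi=\delta\beta-\vartheta+\eta,\qquad f=\psi\circ\Phi,
\]
where $\eta$ is a linear form. Fix $\delta>0$ so small that $\psi(p')<\psi(p_0)$ for $\eta=0$. The function $\psi$ has positive definite Hessian, and $f$ has compact sublevel sets.

Call a subspace of $E$ a flat if it is defined by the forms $\theta_j$ of a partition of $\dd$ into data. For flats $L\subsetneq L'$, the map $p\mapsto d\beta(p)|_{L'}$ on $L\cap\Omega$ has an image of measure zero. So we can choose $\eta$ arbitrarily small such that $d\psi(p)|_{L'}\ne0$ for all such $L,L'$ and all $p\in L\cap\Omega$.

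We claim that $f$ is a Morse--Bott function with even indices. Let $Q$ be a critical point, and let $L$ be the flat of its blocks. By Lemma \ref{lem:manifold}(iii), $d\psi(\Phi(Q))$ is a combination $\xi=\sum\xi_j\theta_j$ of the forms of these blocks. The $\xi_j$ are distinct, since otherwise $\xi$ would vanish on the larger flat obtained by merging two blocks.

Let $\cM_Q$ be the submanifold of nearby models that decompose in the same way. The space $N$ of off-diagonal variations of the free coefficient complements $T_Q\cM_Q$, and $d\Phi$ vanishes on $N$. Thus $\Phi:\cM_Q\to L$ is a submersion. The Hessian of $f$ is the sum of $d^2\psi(d\Phi\,\cdot,d\Phi\,\cdot)$ and the Hessian of $\xi\circ\Phi$. The latter has $T_Q\cM_Q$ in its kernel, because $\xi\circ\Phi$ is critical along $\cM_Q$. On $N$ it is a nondegenerate Hermitian form by Lemma \ref{lem:second}. So the Hessian of $f$ has even real index. Its kernel is the tangent space of $\cM_Q\cap\Phi^{-1}(\Phi(Q))$, which is a manifold of critical points. This proves the claim.

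Since there is no index one, components of sublevel sets of $f$ never merge. By Lemma \ref{lem:conn}, all sublevel sets are connected, so every local minimum is global.

For $\eta=0$, the minimum of $\psi$ on $\{\vartheta=0\}$ is at $p_0$, and $d\psi(p_0)=-\vartheta$. For small $\eta$ it is at $\Phi(Q')$ for some $Q'\in\cM_{Q_0}$ near $Q_0$, and $d\psi$ there is a negative multiple of $\vartheta$. As $H_{12}$ is negative definite, $Q'$ is a local minimum of $f$. But $\psi(p')<f(Q')$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:herm}
A datum of pattern $\sigma$ belongs to a model if and only if its vector lies in $\cC_\sigma$. Multisets $\Sigma,\Gamma$ belong to a model if and only if they have an arrangement with vector in $\cC_\sigma$.
\end{theorem}
\begin{proof}
First let the angles of the pairs be distinct, so that $\Omega=\Omega_\sigma$. We show $\Phi(\cM)=\cC_\sigma\cap\Omega$ by induction on $n$.

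For a splitting in $\cT_\sigma$, the induction hypothesis provides a model $Q_1\oplus Q_2\in\cM$ that splits in this way. By Lemma \ref{lem:manifold}(iv), we may take each summand to be one block. Lemma \ref{lem:global} gives $\theta_1\le0$ on $\Phi(\cM)$. Hence $\Phi(\cM)\subseteq\cC_\sigma$.

If $p\in\Omega\setminus\Phi(\cM)$, Lemma \ref{lem:exit} gives a model $Q_1\oplus Q_2\in\cM$ at which $\theta_1$ has a local maximum, with $\theta_1(p)>0$. By Lemma \ref{lem:second} the index is zero. By induction the splitting lies in $\cT_\sigma$, so $p\notin\cC_\sigma$.

The general statements follow by taking limits. Simple models are dense, since the relevant discriminants are nonzero polynomials in $A,B$. Their angles can be made distinct by Lemma \ref{lem:first}(i). There are finitely many patterns and the cones are closed, which gives necessity.

Conversely, let $p\in\cC_\sigma$ be the vector of an arrangement, and take $p_0\in\Phi(\cM)$. The vectors $p+(p_0-p)/k$ lie in $\cC_\sigma\cap\Omega$. Realize them with distinct angles that tend to those of the arrangement. By Lemma \ref{lem:bound}, a subsequence of these models converges to a model with the required spectra. If the limit is simple, it has the required signs.
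\end{proof}

\begin{remark}
Case K also decides stiffness updating for real damped models $\lambda^2M+\lambda D+K$ with $M>0$ and $D=D^T$ fixed, by the substitution $\lambda=-z$. Indeed, the Helton--Vinnikov theorem \cite{HV} implies that for Hermitian $A,B$ there are real symmetric $A',B'$ of the same order with $\det(xI+yA+wB)=\det(xI+yA'+wB')$ identically. This replacement changes neither $\Sigma$ nor $\Gamma$.
\end{remark}

\section{The update result for gyroscopic models}\label{sec:real}

Gyroscopic models have about half as many parameters as Hermitian ones. We show that they nevertheless reach every symmetric datum that a Hermitian model reaches. In case K a local argument does not suffice, because Lemma \ref{lem:sym} allows $\iota=0$ together with a positive index when $\mu>\nu$. The next two lemmas show that one can then pass to a different model with the same datum.

\begin{lemma}\label{lem:wind}
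Let $Q$ be a model of order $r$ with $A$ nonsingular and no eigenvalue on $i\R$. Let $A$ have $\mu$ negative eigenvalues, and let $Q$ have $\nu$ eigenvalues with negative real part. If $\mu>\nu$, then $B+i\tau A$ has a real eigenvalue for some real $\tau\ne0$.
\end{lemma}
\begin{proof}
Suppose not. Choose the eigenvalues $\zeta_j(t)$ of $B-itA$ continuously for $t\ge0$. They are real and nonzero at $t=0$, and each stays in the open upper or the open lower half-plane for $t>0$. Letting $t\to\infty$ shows that exactly $\mu$ of them lie in the upper one.

As $t$ runs from $0$ to $\infty$, the argument of $\zeta_j(t)-t^2$ changes by $0$ or $\pi$ in the upper half-plane, and by $0$ or $-\pi$ in the lower. So the argument of $\det Q(it)$ changes by at least $-\pi(r-\mu)$. Since $\det Q(it)=\prod(it-s)$ and $\Sigma=\overline\Sigma$, the change equals $-\pi(r-\nu)$. Thus $\nu\ge\mu$.
\end{proof}

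\begin{lemma}\label{lem:dress}
Let $Q$ be a simple gyroscopic model in case K. Let $v$ be a real unit eigenvector of $B+i\tau A$, with $\tau$ real. Put $P=vv^T$ and $\widetilde B=B+2i\tau[A,P]$. Then $z^2I-zA+\widetilde B$ is gyroscopic and has the same datum as $Q$.
\end{lemma}
\begin{proof}
The matrix $iA$ is real and skew-symmetric, so $\widetilde B$ is real symmetric. Put $P'=I-P$. The identity $P'(B+i\tau A)P=0$ and its adjoint give
\[
P'Q(z)P=-(z+i\tau)P'AP,\qquad PQ(z)P'=-(z-i\tau)PAP'.
\]
Passing to $\widetilde B$ exchanges these two scalar factors and changes nothing else. So the new matrix is similar to $Q(z)$ for $z\ne\pm i\tau$. Hence $\det Q$ and $h$ are unchanged, and so is $A$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $M>0$, and let $\Lambda=\Lambda_a\cup\Lambda_f$ be a multiset of $2n$ complex numbers. Put $\Sigma=-i\Lambda$.
\begin{itemize}
\item For {\rm({\bf P1})}, let $K$ be nonsingular and, as is then necessary, $0\notin\Lambda$. Use case G, with $\Gamma$ the spectrum of $-M^{-1}K$.
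\item For {\rm({\bf P2})}, use case K, with $\Gamma$ the spectrum of $iM^{-1}G$.
\end{itemize}
The problem is solvable if and only if $(\Sigma,\Gamma)$ has a symmetric arrangement whose vector lies in $\cC_\sigma$. If $\Sigma$ and $\Gamma$ have no repeated elements, the signs of every such arrangement are realized by a solution.
\end{theorem}
\begin{proof}
Two real symmetric, or two real skew-symmetric, matrices with the same spectrum are orthogonally similar. So the problem is solvable exactly when $(\Sigma,\Gamma)$ belongs to some gyroscopic model. Simple gyroscopic models exist by Lemma \ref{lem:manifold}, and hence are dense among all gyroscopic models. Necessity therefore follows from Theorem \ref{thm:herm}.

For sufficiency, first let $\dd$ be a symmetric datum with vector $p\in\cC_\sigma$, and work in its gyroscopic setting. Suppose $p\notin\Phi(\cM)$. Take $p_1,\xi,Q,Q_1$ as in Lemma \ref{lem:exit}, and let $\dd'$ be the datum of the sum of the remaining blocks. We shall show that
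\begin{equation}\label{eq:goal}
\ind(\dd_1,\dd')=0.
\end{equation}
By Theorem \ref{thm:herm} the splitting then lies in $\cT_\sigma$, and $\theta_1(p)>0$ contradicts $p\in\cC_\sigma$.

\emph{Case G.} The eigenvectors of $B$ can be taken real, so $Q=Q_1\oplus Q_2$ with both summands gyroscopic. The local maximum gives $H_{12}(Y)\le0$ for purely imaginary $Y$. Transposing inside the trace and using $R_s^T=-R_{-s}$ and $Q_2(s)^T=Q_2(-s)$ gives $H_{12}(\overline Y)=H_{12}(Y)$. Hence, for real $Y',Y''$,
\[
H_{12}(Y'+iY'')=H_{12}(iY')+H_{12}(iY'')\le0.
\]
Lemma \ref{lem:second} yields (\ref{eq:goal}).

\emph{Case K.} Let $V$ be the subspace of the block $Q_1$. Then $\overline V$ is also the subspace of a block. If $\overline V=V$, then $\dd_1$ is symmetric and $\theta_1|_E=0$, which is false. So $\overline V\perp V$. With orthonormal bases $X$ of $V$ and $\overline X$ of $\overline V$,
\[
Q=Q_1\oplus Q_2\oplus Q_3,\qquad Q_2(z)=Q_1(-z)^T,
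\]
where $Q_3$ may be absent. Real symmetric off-diagonal variations of $B$ realize every complex block $Y_{13}$ and every complex symmetric block $Y_{12}$. The local maximum therefore gives $\ind(\dd_1,\dd_3)=0$, and $\iota=0$ in Lemma \ref{lem:sym}. The index is additive in its second argument, so
\[
0\le\ind(\dd_1,\dd')=\mu-\nu.
\]

Suppose $\mu>\nu$. The sets $\Sigma_1$ and $\Gamma_1$ are disjoint from their negatives, so Lemma \ref{lem:wind} applies to $Q_1$. It gives $\tau\ne0$ and a unit eigenvector $x\in V$ of the real matrix $B+i\tau A$, with a real eigenvalue. Then $v=(x+\bar x)/\sqrt2$ is a real unit eigenvector, and Lemma \ref{lem:dress} gives another model in $\Phi^{-1}(p_1)$ with the same $A$. The part of $\widetilde B$ that maps $\overline V$ into $V$ is
\[
i\tau\big((Ax)x^T+x(Ax)^T\big).
\]
It is nonzero because $Ax\ne0$. So neither $V$ nor $\overline V$ is invariant under $\widetilde B$.

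On the other hand, by Lemma \ref{lem:exit} the new model has a block whose form is a positive multiple of $\xi$. As above, this block is orthogonal to its conjugate. Each positive $\gamma\in\Gamma$ is a coordinate on $E$. Its coefficient in the form of such a block is $-1$, $1$ or $0$, according as the block contains $\gamma$, $-\gamma$ or neither. Thus $\xi$ determines the eigenvalues of $A$ in the block, and its subspace must be $V$. This contradiction proves (\ref{eq:goal}).

Finally, let $p\in\cC_\sigma$ be the vector of a symmetric arrangement. We may assume that the approximating symmetric data satisfy $\theta=0$, after rescaling $\Gamma$ in case G. Passing to a subsequence, we may assume that they all define the same cone $\Omega$. Then $p\in\overline\Omega$. By Lemma \ref{lem:manifold} and Theorem \ref{thm:herm} there is $p_0\in\cC_\sigma\cap\Omega$. Realize $p+(p_0-p)/k$ by a gyroscopic model with the angles of the $k$th datum, and apply Lemma \ref{lem:bound}.
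\end{proof}

In the two examples, $n=3$, $M=I$, and the aimed frequencies are $\omega_1>\omega_2>\omega_3>0$.

\begin{example}[Gyroscopic stabilization]
Let $K=\diag(k_1,k_2,k_3)$ with $k_1>0>k_2>k_3$. In ({\bf P1}) we have $h(0)=1$, so the signs of $\omega_1,\omega_2,\omega_3$ are $(+,+,-)$ or $(+,-,+)$. The equation $\theta=0$ reads $\prod\omega_j^2=\prod k_j$. The splittings with a part $(\{\pm\omega_j\},\{-k_1\})$ give
\[
\omega_2^2\le k_1\le\omega_1^2\quad\text{for }(+,+,-),\qquad k_1\le\omega_3^2\quad\text{for }(+,-,+).
\]
Here one can check directly that nothing else is needed. If $g_j$ is the entry of $G$ that couples the two coordinates other than $j$, the required identity is
\[
\prod(\omega_j^2-w)-\prod(k_j-w)=w\sum g_j^2(w-k_j).
\]
Given $\theta=0$, it has a real solution $g$ exactly when $\prod(\omega_j^2-k_1)\ge0$.
\end{example}

\begin{example}[A forbidden range]
Let $iG$ have the eigenvalues $g>0>-g$. In ({\bf P2}) the possible signs are $(+,+,+)$, $(+,+,-)$ and $(+,-,+)$. Take for $(\Sigma_1,\Gamma_1)$, respectively,
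\[
(\{\omega_3,-\omega_1\},\{-g\}),\qquad(\{\omega_2,\omega_3\},\{g\}),\qquad(\{\omega_1,\omega_2\},\{g\}).
\]
These splittings have index zero and occur in diagonal models. So a solution requires
\[
g\le\omega_1-\omega_3\qquad\text{or}\qquad g\ge\omega_2+\omega_3.
\]
This is also sufficient. Indeed, a $2\times2$ block can be given the frequencies $\omega,\omega'$ whenever $g\le|\omega-\omega'|$ or $g\ge\omega+\omega'$, and the remaining coordinate can be given any frequency.
\end{example}

\section{Updates for models with positive definite stiffness}\label{sec:def}

Let $\Horn_n$ be the set of triples of decreasingly ordered spectra of $X$, $Y$ and $X+Y$, where $X,Y$ are Hermitian of order $n$. By \cite{Kly,KT}, it is the convex cone of ordered triples that satisfy the trace equality and Horn's inequalities. Membership is equivalent to the feasibility of a linear program with $O(n^2)$ variables and constraints. Below, all lists are put in decreasing order.

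\begin{theorem}\label{thm:definite}
Let $M>0$ and $\omega_1\ge\dots\ge\omega_n>0$.
\begin{itemize}
\item[(a)] Let $K>0$, and let $(\omega_j^0)^2$ be the eigenvalues of $M^{-1}K$. Some real skew-symmetric $G$ gives the frequencies $\omega$ if and only if
\[
(\log\omega,\ \log\omega,\ 2\log\omega^0)\in\Horn_n.
\]
\item[(b)] Let $G$ be given, and let $g$ be the list of eigenvalues of $iM^{-1}G$. Some real symmetric $K>0$ gives the frequencies $\omega$ if and only if
\[
(\omega,\ -\omega,\ g)\in\Horn_n.
\]
\end{itemize}
\end{theorem}
\begin{proof}
A simple model has $B<0$ exactly when $h(0)=n$. It then has $n$ positive eigenvalues of sign $+$ and $n$ negative eigenvalues of sign $-$. Write the vectors of this pattern as $(a,b,c)$, listing in decreasing order the $\ell$-values for sign $+$, for sign $-$ and for $\Gamma$. Denote the cones of the two cases by $\cC^{\rm G}$ and $\cC^{\rm K}$.

We first show that $\cC^{\rm G}=\Horn_n$. For Hermitian $X,Y$ and small $\delta>0$, put
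\begin{equation}\label{eq:limit}
Q_\delta(z)=z^2I-\delta z(X-Y)-I-\delta(X+Y).
\end{equation}
As $\delta\to0$, uniformly for bounded $u,X,Y$,
\[
\delta^{-1}Q_\delta(1+\delta u)\to2(uI-X),\qquad\delta^{-1}Q_\delta(-1-\delta u)\to2(uI-Y).
\]
So the vector of $Q_\delta$, divided by $\delta$, tends to the spectra of $X$, $Y$ and $X+Y$. Since $\cC^{\rm G}$ is a closed cone, it contains $\Horn_n$.

Conversely, let $(a,b,c)\in\cC^{\rm G}$. By Theorem \ref{thm:herm}, realize $\delta(a,b,c)$ by a model $Q$. Then $B=-I+O(\delta)$, and $Q(e^{-C\delta})<0<Q(e^{C\delta})$ for fixed $C>\max|a_j|$. Hence $A=O(\delta)$. Thus $Q$ has the form (\ref{eq:limit}) with bounded $X,Y$, and a convergent subsequence gives $(a,b,c)\in\Horn_n$. Part (a) now follows from Theorem \ref{thm:main}.

In both cases, a splitting of the present pattern is a choice of three subsets $J_a,J_b,J_c$ of $\{1,\dots,n\}$ of the same size $n_1$. In both cases its index is
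\[
n_1n_2+e(J_c)-e(J_a)-e(J_b),\qquad e(J)=\#\{(j,j'):j\in J,\ j'\notin J,\ j'<j\}.
\]
The only difference is the additional condition $a_n>b_1$ in $\Omega_\sigma$ in case K. It does not affect the feasibility tests in Definition \ref{def:cone}, since Horn's cones are invariant under adding a constant to $a$ and subtracting it from $b$. By induction the two sets $\cT_\sigma$ coincide, and
\[
\cC^{\rm K}=\Horn_n\cap\{a_n\ge b_1\}.
\]
A model with $B<0$ is a limit of simple models of this pattern, which gives necessity in (b). For sufficiency, apply the construction in Theorem \ref{thm:main} to this pattern. The approximating gyroscopic models have $h(0)=n$, so $B<0$. Their limit has $B<0$ because $0$ is not an eigenvalue.
\end{proof}

Some updates can now be guaranteed without knowing the fixed frequencies.

\begin{corollary}
Let a gyroscopic model with $M>0$ and $K>0$ have the frequencies $\omega_j$, and let $t_1\ge\dots\ge t_n$.
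\begin{itemize}
\item[(i)] If $\omega_n+t_n>0$, a stiffness update with $K+\Delta K>0$ gives the frequencies $\omega_j+t_j$.
\item[(ii)] If $t_j=-t_{n+1-j}$ for all $j$, a gyroscopic update gives the frequencies $e^{t_j}\omega_j$.
\end{itemize}
\end{corollary}
\begin{proof}
The triple $(t,-t,0)$ lies in $\Horn_n$, and under the hypothesis of (ii) it equals $(t,t,0)$. Add it to the triple of the given model and use Theorem \ref{thm:definite}.
\end{proof}

For instance, taking $t_1=\dots=t_{n-r}=0$ in (i) lowers the $r$ lowest frequencies with no spillover on the others.

\medskip
\noindent{\bf Conclusion.} For real gyroscopic models with $M>0$, we have characterized the spectra reachable through the stiffness matrix alone and, for nonsingular $K$, through the gyroscopic matrix alone. The conditions are linear in the $\ell$-values once a sign pattern is chosen, and they reduce to Horn's inequalities for positive definite stiffness. These are existence results. They give no closed formula for the update, and we do not claim that the general recursion can be evaluated in polynomial time. Problem ({\bf P1}) with singular $K$ is not covered.

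\end{document}
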